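# Revenue-Incentive Tradeoffs under Non-uniform Bid Shading

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns reserve prices from past bids gives buyers a reason to distort those bids. Deng et al. (2021) showed that, against uniform bid shading, every linear reserve policy pays one unit of incentive compatibility per unit of reserve revenue. We ask what this exchange rate must be when a buyer can shade some bids and raise others. For every rate $L\ge1$, we determine exactly the fraction of optimal revenue that a deterministic policy can guarantee on regular distributions, and we give a policy that attains it. At rate one the fraction is $3/4$, and the optimal reserve is $\sup_p 3pS(p)/(1+3S(p))$, where $S(p)$ is the share of past bids at or above $p$. For large $L$, the optimal revenue loss is asymptotic to $c/L$ with $c\approx0.309$. Randomization can reduce this loss by at most a constant factor.

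## 1. Introduction

Ad exchanges meet the same advertisers every day, and they use yesterday's bids to choose today's reserve prices. A patient advertiser can therefore profit from misreporting even when each auction is truthful. Deng et al. (2021) measure this effect with a dynamic incentive compatibility (dynamic-IC) metric, which records the marginal gain from multiplying all bids by a common factor. They prove that all *linear* policies, whose reserves scale with the bids, lie on one tradeoff line. Pricing at the median bid and pricing at the Myersonian reserve thus create the same incentive per unit of reserve revenue.

These two policies respond very differently to other deviations. Suppose values are uniform on $[0,1]$ and the buyer bids $\max(v,1/3)$. She never underbids and the median does not move, yet the Myersonian reserve falls from $1/2$ to $1/3$. Uniform shading cannot detect this weakness.

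In this paper, we ask *for which policies uniform shading is the worst small deviation, and how much revenue such a policy can guarantee*. More generally, how much revenue is available if the worst deviation may be $L$ times as profitable as the tradeoff line predicts?

**Our Contributions.** We strengthen the metric so that each bid can be perturbed separately. We first show that, for deterministic linear policies, the two metrics agree essentially when the policy is *monotone*, meaning that higher bids never lead to a lower reserve (Theorem 3.2).

Our main result is the exact tradeoff for deterministic policies (Theorems 4.2 and 4.4). For $L\ge1$, put

$$k=\frac{L+1}{2},\qquad C=\frac{k^k}{(k-1)^{k-1}},\qquad N(L)=\min_{0<t<1}\left\{\frac1{1-t}+\frac{C}{t^k}\right\},\tag{1}$$

with $0^0=1$. Among policies with exchange rate at most $L$, linear or not, the best revenue guarantee on regular distributions is exactly $1-1/N(L)$. This is $3/4$ at $L=1$ and about $0.91$ at $L=3$. The optimal policy is explicit and linear, and it keeps its guarantee under competition. The Myersonian policy has no finite exchange rate.

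We then bound the benefit of randomization. We also show that, in the worst case, the Box-Cox policies of Deng et al. lose more than twice as much revenue as ours when $L$ is large.

**Related Work.** The dynamic-IC metric is due to Deng et al. (2020). Deng et al. (2021) and Feng & Lahaie (2021) evaluate it for particular families of policies, in both cases under uniform shading. Tang & Zeng (2016) and Nedelec et al. (2019) find profitable non-uniform manipulations of given mechanisms, including monopoly reserves. We optimize the policy against such manipulations. Epasto et al. (2020) study the analogous tension between approximation and smoothness for soft-max functions.

The closest revenue guarantees come from robust pricing. A uniformly random quantile guarantees $1/2$ on regular distributions (Dhangwatnotai et al., 2015). Allouah et al. (2023) price optimally from one quantile. From the upper quartile they obtain about $0.67$ deterministically and $0.68$ with randomization. These rules are monotone, and our $3/4$ improves on them by using the whole bid distribution. Tang et al. (2026) reduce the analysis of monotone rules to parametric families and find the best monotone rule that is also concave in the distribution. We impose no concavity. Our hard instances approximate the shifted Pareto distributions that are extremal in Allouah et al. (2023).

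Two ideas come from analysis. The link between monotone and nonexpansive maps is due to Crandall & Tartar (1980), and building a Lipschitz function as an envelope goes back to McShane (1934).

## 2. Preliminaries

Let $\mathcal D$ be the set of distributions on $(0,\infty)$ with finite mean. For $F\in\mathcal D$, a price $p$, and a sale probability $q\in(0,1]$, write

$$S_F(p)=\Pr_{v\sim F}[v\ge p],\qquad v_F(q)=\max\{p\ge0:S_F(p)\ge q\}.$$

Thus $S_F(p)\ge q$ if and only if $p\le v_F(q)$. Let $\pi_F(p)=pS_F(p)$, $R_F(q)=qv_F(q)$, and $\mathrm{OPT}(F)=\sup\pi_F=\sup R_F$. We write $\beta F$ for the distribution of $\beta v$.

We call $F$ *regular* if $R_F$ is concave. In that case $R_F$ extends continuously to $[0,1]$ with $R_F(0)=0$.

### 2.1. A Two-stage Model for Reserve Pricing

We use the model of Deng et al. (2021). Each stage consists of many second-price auctions. A fixed buyer has values drawn from $F$. The highest competing bid $z$ is independent of her value, and its distribution function $G$ is continuous on $[0,\infty)$. The single-buyer environment is $G\equiv1$.

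Stage 1 has no reserve. A *policy* $M$ maps the buyer's stage-1 bid distribution $B\in\mathcal D$ to a possibly random lazy reserve $r>0$ for stage 2. She bids truthfully in stage 2 and obtains

$$\mathsf{util}(r)=\mathbb E\big[(v-\max(r,z))_+\big]=\int_r^\infty S_F(p)G(p)\,dp .$$

Let $U(B)=\mathbb E_{r\sim M(B)}[\mathsf{util}(r)]$ and $W=\mathbb E[vG(v)]$, which we assume is positive. The revenue collected by the reserve under truthful bidding is $\mathrm{Rev}_{\mathsf{reserve}}=\mathbb E_{r\sim M(F)}[\pi_F(r)G(r)]$.

### 2.2. Robust Dynamic Incentive Compatibility Metric

The metric of Deng et al. is

$$\mathsf{DIC}=1-\frac1W\lim_{\alpha\to0}\frac{U((1-\alpha)F)-U((1+\alpha)F)}{2\alpha}.$$

Let $d(F,B)$ be the least $\alpha$ such that $e^{-\alpha}v_F\le v_B\le e^\alpha v_F$. By quantile coupling, $d(F,B)\le\alpha$ exactly when the buyer can generate $B$ while keeping every bid within a factor $e^{\alpha}$ of her value.

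**Definition 2.1 (Robust Dynamic-IC Metric).**

$$\mathsf{RDIC}=1-\frac1W\limsup_{\alpha\downarrow0}\ \sup_{d(F,B),\,d(F,B')\le\alpha}\frac{U(B)-U(B')}{2\alpha}.$$

Uniform shading is one of these deviations, so $\mathsf{RDIC}\le\mathsf{DIC}$. Stage 1 does not appear because a deviation costs at most $(e^\alpha-1)\,\mathbb E[v(G(e^\alpha v)-G(e^{-\alpha}v))]=o(\alpha)$ there.

### 2.3. Exchange Rate and Revenue Guarantee

If $F$ is known, a constant reserve earns the optimal revenue and creates no incentive. We therefore evaluate a policy across distributions.

**Definition 2.2.** A policy has *exchange rate at most $L$* if, for all $F$ and $G$,

$$\mathsf{RDIC}\ge1-L\cdot\mathrm{Rev}_{\mathsf{reserve}}/W.\tag{2}$$

Its *guarantee* is the infimum of $\mathbb E_{r\sim M(F)}[\pi_F(r)]/\mathrm{OPT}(F)$ over regular $F$.

A deterministic policy $r(\cdot)$ is:

- *linear* if $r(\beta B)=\beta r(B)$;
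- *monotone* if $v_B\le v_{B'}$ implies $r(B)\le r(B')$;
- *$L$-stable* if $|\ln r(B)-\ln r(B')|\le L\,d(B,B')$.

For a linear policy and atomless $F$, Theorem 3.1 of Deng et al. (2021) states that

$$\mathsf{DIC}=1-\mathrm{Rev}_{\mathsf{reserve}}/W.\tag{3}$$

In our notation, this follows by differentiating $\mathsf{util}(\beta r)$ at $\beta=1$.

## 3. Linear Policy

We start by relating incentives to stability.

**Lemma 3.1.** *Let $r(\cdot)$ be a deterministic policy.*

*(a) If it is $L$-stable, its exchange rate is at most $L$. Moreover, $U(B)-U(F)\le L\,d(F,B)\,\mathrm{OPT}(F)$ for every $B$.*

*(b) Let $(F_\tau)_{\tau\in[0,1]}$ be atomless distributions with $d(F_\tau,F_\sigma)\le D|\tau-\sigma|$. Suppose that at each $F_\tau$, with $G\equiv1$, the policy earns positive revenue and satisfies (2). Then $|\ln r(F_0)-\ln r(F_1)|\le LD$.*

The proof is in Appendix A.1.

**Theorem 3.2.** *Let $r(\cdot)$ be a deterministic linear policy with $\pi_F(r(F))>0$ for every atomless $F$.*

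*If the policy is monotone, then $\mathsf{RDIC}=\mathsf{DIC}$ for all atomless $F$ and all $G$. Conversely, if this equality holds for all atomless $F$ with $G\equiv1$, then $r(F)\le r(F')$ for all atomless $F,F'$ with $v_F\le v_{F'}$ and $d(F,F')<\infty$.*

*Proof.* A monotone linear policy is $1$-stable. Lemma 3.1(a) and (3) then give $\mathsf{RDIC}\ge\mathsf{DIC}$, and hence equality.

For the converse, let $D=d(F,F')/2$ and $F''=e^{-D}F'$. Since $v_F\le v_{F'}\le e^{2D}v_F$, we have $d(F,F'')\le D$. The quantile functions $v_F^{1-\tau}v_{F''}^{\tau}$ are strictly decreasing and integrable, so they define a path of atomless distributions. Lemma 3.1(b) with $L=1$ gives $r(F)\le e^Dr(F'')=r(F')$. □

For a monotone linear policy, then, the original metric certifies incentives against every small deviation.

## 4. Optimal Deterministic Policy

Fix $L\ge1$, and take $k$, $C$ and $N=N(L)$ from (1). Let $\delta=1/N$ and $\gamma=C\delta$. Both lie in $(0,1)$. For $0\le t<1$,

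$$\gamma(1-t)\,t^{k-1}\le\delta,\tag{4}$$

$$t^k\Big(1-\frac{\delta}{1-t}\Big)\le\gamma.\tag{5}$$

Inequality (4) holds because $\max_t(1-t)t^{k-1}=1/C$. Inequality (5) is $N\le 1/(1-t)+C/t^k$ multiplied by $\delta t^k$.

**Definition 4.1.** The policy $r_L$ sets

$$r_L(B)=(1-\delta)\inf_yT_B(y),\qquad T_B(y)=\sup_{0<x\le y}\frac{R_B(x)^k}{R_B(y)^{k-1}\,\big(x+\gamma(y-x)\big)},$$

where $y$ ranges over the points of $(0,1]$ with $R_B(y)>0$.

This reserve is finite because $R_B$ is bounded and $x+\gamma(y-x)\ge\gamma y$. It is positive because the choice $x=\min(y,\frac12)$ gives $T_B(y)\ge\min\{v_B(\frac12),\,R_B(\frac12)^k/\mathrm{OPT}(B)^{k-1}\}$. In particular, the policy is defined even when manipulated bids are irregular.

**Theorem 4.2.** *The policy $r_L$ is linear and $L$-stable, so its exchange rate is at most $L$. Its guarantee is at least $1-1/N(L)$.*

*Proof.* Each ratio in Definition 4.1 is homogeneous of degree one in the bids. When $B$ moves by distance $\alpha$, each ratio changes by a factor of at most $e^{(2k-1)\alpha}=e^{L\alpha}$. Suprema and infima preserve both properties.

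Now let $F$ be regular and write $R=R_F$. By linearity we may assume that $\mathrm{OPT}(F)=R(q^*)=1$. Let

$$[a,b]=\{q\in[0,1]:R(q)\ge1-\delta\},$$

so that $0<a<q^*\le b$ and $R(a)=1-\delta$. For $q\in[a,b]$, the price $(1-\delta)/q$ is at most $v_F(q)$, and so it earns at least $1-\delta$. It therefore suffices to show that

$$1/b\le\inf_yT_F(y)\le1/a .$$

*The reserve is not too low.* If $y\le q^*$, taking $x=y$ gives $T_F(y)\ge v_F(y)\ge1/q^*\ge1/b$. If $y>q^*$, take $x=q^*$ and put $t=R(y)\le1$. We need

$$t^{k-1}\big(q^*+\gamma(y-q^*)\big)\le b.\tag{6}$$

For $y\le b$, the left side is at most $y$, so (6) holds. For $y>b$ we have $R(b)=1-\delta$, and concavity gives $y-q^*\le(b-q^*)(1-t)/\delta$. By (4), $t^{k-1}\gamma(y-q^*)\le b-q^*$, which proves (6).

*The reserve is not too high.* We show that $T_F(q^*)\le1/a$. That is, we show

$$a\,R(x)^k\le x+\gamma(q^*-x)\qquad\text{for }0<x\le q^*.\tag{7}$$

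Take a supporting line of $R$ at $a$. It has value $1-\delta$ at $a$ and value at least $1$ at $q^*$. Hence it reaches $1$ at some $m\in(a,q^*]$, and its value $t$ at zero lies in $[0,1-\delta)$. It follows that

$$a=m\Big(1-\frac{\delta}{1-t}\Big),$$

so (5) gives $at^k\le\gamma m$.

For $x\ge m$, inequality (7) holds because $aR(x)^k\le a\le x$. For $x=\mu m$ with $0<\mu<1$, the supporting line and the convexity of the $k$-th power give

$$aR(x)^k\le a\big(\mu+(1-\mu)t\big)^k\le\mu a+(1-\mu)at^k\le\mu m+(1-\mu)\gamma m .$$

The last expression equals $x+\gamma(m-x)$, which is at most $x+\gamma(q^*-x)$. □

To show that this guarantee is optimal, we use two nearby distributions, one of which calls for a high price and the other for a low price. Write $\omega(q)=(1-q)/q$. For $\rho\in(0,1)$ and $c,c'>0$, the quantile function $c+c'\omega^\rho$ defines an atomless distribution with finite mean. It is regular, because its revenue curve $cq+c'q^{1-\rho}(1-q)^\rho$ is concave.

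**Lemma 4.3.** *Fix $s,t,\rho\in(0,1)$ and $K>0$. Let $v_F=s+\omega^\rho$ and $v_{F'}=1+t\omega^\rho$, and put*

$$\nu=1+\frac{1-\rho}{s},\qquad n=\frac K{1-s}+\frac1{1-t}.$$

*If $p\le Kp'$, then*

$$\min\{\pi_F(p),\pi_{F'}(p')\}\le\nu\,(1-1/n).$$

*If $p,p'$ are random and $p\le Kp'$ almost surely, then*

$$\min\{\mathbb E\pi_F(p),\mathbb E\pi_{F'}(p')\}\le\nu\,\big(1-1/(n+1)\big).$$

The proof is in Appendix A.2.

**Theorem 4.4.** *Every deterministic policy with exchange rate at most $L\ge1$ has guarantee at most $1-1/N(L)$. If the exchange rate is at most some $L<1$, the guarantee is zero.*

*Proof.* Suppose that the guarantee is $g>0$, and first let $L\ge1$. Take $F,F'$ from Lemma 4.3, and set $\beta=\sqrt{s/t}$ and $D=-\frac12\ln(st)$.

The coefficient pairs $(c,c')$ of $F$ and $\beta F'$ are $(s,1)$ and $(\beta,\beta t)$. They differ by a factor $e^{\pm D}$ in each coordinate. Interpolating the coefficients geometrically gives a path of atomless regular distributions with $d(F_\tau,F_\sigma)\le D|\tau-\sigma|$. Revenue is positive along the path because $g>0$. By Lemma 3.1(b), the prices $p=r(F)$ and $p'=r(\beta F')/\beta$ satisfy

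$$p\le Kp',\qquad K=\beta e^{LD}=s^{-(k-1)}t^{-k}.\tag{8}$$

The guarantee gives $\pi_F(p)\ge g\,\mathrm{OPT}(F)$ and $\pi_{F'}(p')\ge g\,\mathrm{OPT}(F')$. We have $\mathrm{OPT}(F')\ge R_{F'}(1)=1$. Also, $\mathrm{OPT}(F)\ge q^{1-\rho}(1-q)^\rho$ for every $q$, so $\liminf_{\rho\to1}\mathrm{OPT}(F)\ge1$. Letting $\rho\to1$ in Lemma 4.3 yields $g\le1-1/n$, where

$$n=\frac1{(1-s)s^{k-1}\,t^k}+\frac1{1-t}.$$

The infimum of $n$ over $s$ and $t$ is $N(L)$.

For $L<1$, let $F$ be uniform on $[1,2]$ and apply Lemma 3.1(b) to the path $e^{\tau D}F$. The guarantee forces $r(F)\le2$ and $r(e^DF)\ge ge^D$. Hence $ge^D\le2e^{LD}$, which fails for large $D$. □

The proof uses (2) only for a single buyer with an atomless regular distribution. The bound therefore also applies to policies that know $G$. The two ends of the tradeoff are as follows.

**Corollary 4.5.** *The Myersonian policy has no finite exchange rate. At rate one, the optimal policy is*

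$$r_1(B)=\sup_{p>0}\frac{3p\,S_B(p)}{1+3S_B(p)}.$$

*It is monotone, and its guarantee of $3/4$ is the best among all deterministic monotone policies, linear or not.*

*Proof.* The Myersonian policy has guarantee $1$, so the first claim follows from Theorem 4.4.

For $L=1$ we have $N=4$ and $\gamma=1/4$. Let $T=\sup_{0<x\le1}R_B(x)/(x+\gamma(1-x))$. Each term of $T$ with $x\le y$ is at most the corresponding term of $T_B(y)$. Each term with $x>y$ is at most $v_B(y)\le T_B(y)$. Also, $x+\gamma(y-x)\ge y\,(x+\gamma(1-x))$. Hence $T\le T_B(y)\le T/y$, and letting $y\uparrow1$ gives

$$r_1(B)=\tfrac34T=\sup_x\frac{3x}{1+3x}\,v_B(x).$$

This is monotone in $B$. It equals the stated formula because $3x/(1+3x)$ is increasing.

Finally, the pair in Lemma 4.3 satisfies $v_F\le v_{F'}/t$. Any monotone policy therefore satisfies $p\le Kp'$ with $\beta=K=1/t$. This is the value of $K$ in (8) for $k=1$, so the rest of the proof of Theorem 4.4 applies. □

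On the standard log-normal distribution, $r_1$ sets a reserve of about $0.88$ and earns about $94\%$ of the optimal revenue.

The guarantee extends to auctions by conditioning on the competing bid, as in Dhangwatnotai et al. (2015).

**Corollary 4.6.** *Consider any number of truthful buyers with independent, atomless, regular values. Applying $r_L$ to each buyer earns at least a $1-1/N(L)$ fraction of the revenue of the best lazy personalized reserves. For identically distributed buyers, that benchmark is the optimal auction.*

*Proof.* Given $z$, a buyer with reserve $p$ pays $\pi_F(\max(p,z))$ in expectation. For $c>0$, we have $\pi_F(p)\ge c$ if and only if $c/p\le1$ and $R_F(c/p)\ge c$. Hence $\pi_F$ is quasi-concave.

Let $r=r_L(F)$. If $z\le r$, the buyer pays at least $(1-\delta)\mathrm{OPT}(F)$. If $z>r$, then for every alternative reserve $p$ she pays

$$\pi_F(z)\ge\min\{\pi_F(r),\pi_F(\max(p,z))\}\ge(1-\delta)\,\pi_F(\max(p,z)).$$

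Now average over $z$ and sum over buyers. The last claim is Myerson's (1981) theorem that a second-price auction with the monopoly reserve is optimal for i.i.d. regular buyers. □

## 5. Randomized Policy

### 5.1. General Bounds

A randomized policy may be stable for each outcome of the seller's coins, or it may control incentives only in expectation. We bound both kinds.

**Theorem 5.1.** *Let $L\ge1$.*

*(a) A mixture of $L$-stable policies has guarantee at most $1-1/(N(L)+1)$.*

*(b) Any randomized policy with exchange rate at most $L$ has guarantee at most $1-1/(72(L+1))$.*

*Proof.* For (a), inequality (8) holds for each policy in the mixture. We can therefore repeat the proof of Theorem 4.4 using the second part of Lemma 4.3. Part (b) is proved in Appendix A.3. □

To see how $N(L)$ grows, substitute $t=1-\zeta/k$ in (1). We have $C/k\to e$, and $(1-\zeta/k)^{-k}$ tends to $e^\zeta$ from above. Hence

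$$\lim_{L\to\infty}\frac{N(L)}{L}=\frac12\min_{\zeta>0}\Big(\frac1\zeta+e^{1+\zeta}\Big)\approx3.238 .$$

So $r_L$ loses about $0.309/L$ of the optimal revenue. This leading constant is optimal among mixtures of stable policies, and the order $1/L$ is optimal among all policies.

### 5.2. Policies Based on the Box-Cox Transformation

Consider a single buyer and the non-linear policies of Deng et al. (2021), with revenue as the weight function. These policies set the reserve $v_B(q)$, where $q\in(0,1)$ has density proportional to $\exp(\theta\,\tau_\lambda(R_B(q)))$. Here $\theta>0$, $\tau_\lambda(y)=(y^\lambda-1)/\lambda$, and $\tau_0=\ln$.

**Theorem 5.2.** *For atomless $F$, let $u(q)=\mathsf{util}(v_F(q))$ and*

$$Z=R_F(q)-\theta R_F(q)^\lambda\,\big(u(q)-\mathbb Eu\big),$$

*where $q$ is drawn by the policy under truthful bidding. Then*

$$\mathsf{DIC}=1-\mathbb E[Z]/W,\qquad\mathsf{RDIC}\le1-\mathbb E|Z|/W.$$

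*If such a policy has exchange rate at most $L\ge1$, its guarantee is at most $1-1/(ek+1)$.*

The formula for $\mathsf{DIC}$ is Corollary 4.3 of Deng et al. (2021). The other claims are proved in Appendix A.4.

In the original metric, an incentive to raise bids at one quantile cancels an incentive to shade at another. A buyer who can do both collects the absolute values. For large $L$, the resulting worst-case loss is at least $(2/e-o(1))/L\approx0.736/L$. This does not rule out good performance on a distribution to which the policy has been tuned. Table 1 evaluates the bounds.

| Exchange rate $L$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| Box-Cox policies (upper bound) | 0.731 | 0.803 | 0.845 | 0.891 | 0.931 |
| **Policy $r_L$ (exact)** | **0.750** | **0.871** | **0.910** | **0.943** | **0.967** |
| Mixtures of $L$-stable policies (upper bound) | 0.800 | 0.886 | 0.917 | 0.946 | 0.968 |

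*Table 1: Revenue guarantees on regular distributions, rounded to three decimals.*

## 6. Conclusions

Linear policies share one tradeoff line under uniform shading, but they separate once buyers can perturb bids individually. A deterministic policy that keeps the one-for-one exchange rate can guarantee exactly three quarters of the optimal revenue, and formula (1) gives the cost of every further improvement.

We have not determined the exact tradeoff for randomized policies. For mixtures of $1$-stable policies, the best guarantee lies between $3/4$ and $4/5$. Like Deng et al. (2021), we measure revenue under truthful bidding, so the equilibrium revenue of these policies also remains open.

## Appendix A. Omitted Proofs

For a function $f$ on a compact interval, let $\mathrm{osc}_h f(\tau)$ be its oscillation over the points within distance $h$ of $\tau$.

**Fact A.1.** *If $\limsup_{h\downarrow0}\mathrm{osc}_hf(\tau)/(2h)\le c$ at every $\tau$, then $f$ is $c$-Lipschitz.*

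Indeed, $f$ is continuous and its Dini derivatives are bounded in absolute value by $2c$, so $f$ is Lipschitz. At every interior point of differentiability, the hypothesis gives $|f'|\le c$.

### A.1. Proof of Lemma 3.1

(a) Let $r=r(F)$. Every $B$ within distance $\alpha$ of $F$ receives a reserve in $[re^{-L\alpha},re^{L\alpha}]$. For two such distributions,

$$U(B)-U(B')\le r\,(e^{L\alpha}-e^{-L\alpha})\,S_F(re^{-L\alpha})\,G(re^{L\alpha}).$$

Divide by $2\alpha$ and let $\alpha\downarrow0$. Since $S_F$ is left-continuous and $G$ is continuous, the limit is $L\,\pi_F(r)G(r)$. This proves (2).

The second claim holds because $\mathsf{util}(e^x)$ is $\mathrm{OPT}(F)$-Lipschitz in $x$.

(b) Let $f(\tau)=\ln r(F_\tau)$. Fix $\tau$, and let $\psi(x)=\mathsf{util}(e^x)$ for the value distribution $F_\tau$. Since $F_\tau$ is atomless, $\psi$ is continuously differentiable. It is non-increasing, and $\psi'(f(\tau))=-P$, where $P=\pi_{F_\tau}(r(F_\tau))>0$. By (2),

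$$\mathrm{osc}_h(\psi\circ f)(\tau)\le2hD\,(LP+o(1)).$$

The function $\psi$ is monotone, and strictly so near $f(\tau)$. The bound therefore forces $f$ to be continuous at $\tau$. The mean value theorem now gives $\mathrm{osc}_hf(\tau)\le2hD(L+o(1))$, and Fact A.1 completes the proof. □

### A.2. Proof of Lemma 4.3

Since $\omega^\rho\le\omega+1-\rho$, we have $v_F\le\nu(s+\omega)$ and $v_{F'}\le\nu(1+t\omega)$. Inverting these bounds gives

$$S_F(p)\le\frac1{p/\nu+1-s},\qquad S_{F'}(p')\le\frac t{p'/\nu-1+t}\quad\text{for }p'\ge\nu .$$

Put $J=K/(1-s)$, $y=1-t$, and $w=\min(1,\nu/p')$. Then $n=J+1/y$ and $p/\nu\le K/w$. Consequently,

$$\pi_F(p)\le\nu(1-\ell_0),\qquad\pi_{F'}(p')\le\nu(1-\ell_1),$$

where

$$\ell_0=\frac w{w+J},\qquad\ell_1=\frac{y(1-w)}{1-yw}.$$

When $p'<\nu$, we have $\ell_1=0$, and the second bound is just $\pi_{F'}(p')\le p'\le\nu$.

Let $\ell=\max(\ell_0,\ell_1)$. The inequalities $\ell_1\le\ell$ and $\ell_0\le\ell$ rearrange to

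$$1-\ell/y\le w(1-\ell)\le J\ell .$$

Hence $\ell\ge1/n$, which proves the first claim.

For the second claim, note that $(J+1)\ell_0\ge w$ and $\ell_1/y\ge1-w$. Adding and taking expectations gives $(J+1)\,\mathbb E\ell_0+\mathbb E\ell_1/y\ge1$. Thus $\max(\mathbb E\ell_0,\mathbb E\ell_1)\ge1/(n+1)$. □

### A.3. Proof of Theorem 5.1(b)

Let $G\equiv1$ and $\eta=1/(6(L+1))\le1/12$. For $c\in[1-\eta,1+\eta]$, let $F_c$ have quantile function $c+\min(\omega,1)$. Its revenue curve $cq+\min(1-q,q)$ is concave. We also have

$$d(F_c,F_{c'})=|\ln(c/c')|,\qquad\mathrm{OPT}(F_c)=\max\{c,(1+c)/2\}\le\tfrac{23}{22}\,c .$$

Under $F_c$, the utility from reserve $r$ is $\phi(r-c)$, where

$$\phi(x)=\begin{cases}\ln2-x,&x<0,\\ \ln\frac2{1+x},&0\le x\le1,\\0,&x>1.\end{cases}$$

Let $\Phi(c)=\mathbb E_{r\sim M(F_c)}[\phi(r-c)]$.

We first use the incentive constraint. Since $\phi$ is $1$-Lipschitz, $\Phi(c')$ is within $|c-c'|$ of the utility of a buyer who has distribution $F_c$ and reports $F_{c'}$. By (2),

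$$\limsup_{h\downarrow0}\frac{\mathrm{osc}_h\Phi(c)}{2h}\le1+L\,\frac{\mathrm{OPT}(F_c)}{c}\le\tfrac{23}{22}(L+1).$$

Fact A.1 gives $\Phi(1+\eta)-\Phi(1-\eta)\le23/66$.

We next use the revenue guarantee. Let $\Delta=\mathrm{OPT}(F_c)-\pi_{F_c}(r)$ and $x=r-c$. For $x\in[0,1]$, the sale probability is $q=1/(1+x)\in[\frac12,1]$, and $\phi(x)=\ln(2q)$.

- If $c=1-\eta$, then $\phi(x)\le2\Delta/\eta$. For $x\in[0,1]$, this follows from $\Delta=\eta(q-\frac12)$ and $\ln(2q)\le2q-1$. For $x<0$, it follows from $\Delta=\eta/2-x$. For $x>1$, the left side is zero.
- If $c=1+\eta$, then $\ln2-\phi(x)\le2\Delta/\eta$. For $x\in[0,1]$, this follows from $\Delta=\eta(1-q)$ and $-\ln q\le2(1-q)$. For $x<0$, the left side is negative. For $x>1$, we have $\Delta=1+\eta$.

If the guarantee is $1-\ell$, taking expectations gives

$$\Phi(1+\eta)-\Phi(1-\eta)\ge\ln2-\ell\,(4/\eta+1).$$

Combining the two bounds,

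$$\ell\ge\frac{\ln2-23/66}{24(L+1)+1}\ge\frac1{72(L+1)}.\qquad\square$$

### A.4. Proof of Theorem 5.2

*The robust metric.* Let $h:\mathbb R\to[-1,1]$ be Lipschitz. For small $|\alpha|$, the bidding strategy $v\mapsto ve^{\alpha h(\ln v)}$ is strictly increasing. Its bid distribution $B_\alpha$ has quantile function $v_Fe^{\alpha h}$, where $h$ is evaluated at $\ln v_F(q)$. In particular, $d(F,B_\alpha)\le|\alpha|$.

At $\alpha=0$, the utility at quantile $q$ has derivative $-R_Fh$, and the logarithm of its unnormalized weight has derivative $\theta R_F^\lambda h$. We may differentiate under the integral, because utility is bounded and Lipschitz in the log-price, and $y^\lambda e^{\theta\tau_\lambda(y)}$ is bounded on bounded subsets of $(0,\infty)$. This gives

$$\frac{d}{d\alpha}U(B_\alpha)\Big|_{\alpha=0}=-\mathbb E[R_Fh]+\theta\,\mathrm{cov}(u,R_F^\lambda h)=-\mathbb E[hZ].$$

Thus $\mathsf{RDIC}\le1-\mathbb E[hZ]/W$. Since $F$ is atomless, $Z$ is a function of $v_F(q)$. Approximating its sign by Lipschitz functions $h$ gives $\mathsf{RDIC}\le1-\mathbb E|Z|/W$.

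*The guarantee.* Take $v_F=\omega^\rho$, which is regular. As $\rho\to1$, its revenue curve converges boundedly to $1-q$, and $\mathrm{OPT}(F)\to1$.

If $\lambda\ne0$, first rescale $F$ by a factor tending to zero (for $\lambda>0$) or to infinity (for $\lambda<0$). The distribution of $q$ tends to the uniform distribution. The guarantee is therefore at most $\int_0^1(1-q)\,dq=\frac12$, which is below the claimed bound.

If $\lambda=0$, the guarantee is at most

$$\frac{\int_0^1(1-q)^{\theta+1}dq}{\int_0^1(1-q)^\theta dq}=1-\frac1{\theta+2}.$$

It remains to show that $\theta+1\le ek$. This is immediate for $\theta<1$.

For $\theta\ge1$, take $v_F(q)=q^{-\rho}$ and let $\rho\to1$. Then $R_F\to1$ boundedly, so $q$ becomes uniform and the revenue tends to $1$. Moreover,

$$u(q)-u(1)=\rho\,\frac{q^{1-\rho}-1}{1-\rho}\to\ln q,$$

and the left side is bounded in absolute value by $|\ln q|$. The bound on $\mathsf{RDIC}$, inequality (2), and dominated convergence give

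$$L\ge\int_0^1\big|1-\theta(1+\ln q)\big|\,dq=2\theta e^{1/\theta-1}-1\ge\frac{2(\theta+1)}e-1 .$$

This rearranges to $\theta+1\le ek$. □
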